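\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\begin{document}

\begin{center}
{\LARGE\bf Forest Guided Smoothing with Greedy Trees}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A forest guided smoother takes its bandwidth matrix from a random forest. The existing limit theorem assumes that this matrix shrinks at one rate in all directions. For forests of greedy CART trees, we prove a centered central limit theorem with no assumption on the matrix. The confidence intervals are valid uniformly as the covariates range from strong to weak to irrelevant. Their length has the minimax order for someone who knows the strength of each covariate. Under a minimum signal condition, the number of independent irrelevant covariates can grow exponentially in a power of the sample size. Our one nonstandard condition on the regression function holds for almost every smooth function at almost every point.
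\end{abstract}

\section{Introduction}

Verdinelli and Wasserman (2021), henceforth VW, turn the weights of a random forest into a bandwidth matrix $H_x$. They fit local linear smoothers with bandwidths $hH_x$ and remove the bias with the generalized jackknife. Their main theorem says that the resulting estimate of the regression function $\mu(x)$ is asymptotically Normal and correctly centered.

That theorem assumes that $H_x$ behaves like a vanishing scalar times a fixed matrix. It also assumes an expansion of the bias and a consistent variance estimator. The first assumption is not verified for any forest. It also excludes the case in which a forest is most useful, where some covariates matter much less than others. With $t$ derivatives and $d$ covariates, the best length available in that setting is of order $n^{-t/(2t+d)}$.

In this paper we determine the order of $H_x$ in every direction for bagged CART trees. The trees need not be honest, and no balance is imposed on their splits. This leads to three results.

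\begin{enumerate}
\item We prove a Berry--Esseen bound for a forest guided interval, with the bandwidth computed from the forest. The bound is uniform over the unknown strengths of the covariates, and the length adapts to them (Theorem \ref{thm:main}). If $d_0$ covariates are relevant, the length is of order $n^{-t/(2t+d_0)}$.
\item We prove the limit theorem for the jackknife estimator of VW at this same rate, without their three assumptions (Theorem \ref{thm:jack}).
\item The condition we need on $\mu$ is that greedy splitting does not get stuck near $x$. We show that it holds for almost every smooth function, even with dependent covariates (Theorem \ref{thm:generic}).
\end{enumerate}

\bigskip

{\bf Related Work.}
Bloniarz et al.\ (2016) and Friedberg et al.\ (2021) fit local linear models with forest weights. The intervals in the latter paper, like those of Wager and Athey (2018), require balanced splits and a positive chance of splitting on every covariate. CART does not meet these requirements. The closest result on inference is due to Cattaneo, Klusowski and Underwood (2025). They apply the generalized jackknife to Mondrian forests and reach the minimax rate in $d$ dimensions. Mondrian trees ignore the response, so they cannot find the relevant covariates. Syrgkanis and Zampetakis (2020) treat greedy trees with binary covariates.

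For CART with continuous covariates, the available guarantees mainly concern integrated error. They assume additivity (Scornet et al.\ 2015; Klusowski and Tian 2024), a sufficient impurity decrease (Chi et al.\ 2022; Mazumder and Wang 2023), or spectral conditions (Vu and Watson 2026). Cattaneo, Klusowski and Tian (2022) show that CART can behave badly at a point. Bettinger et al.\ (2026) show that well shaped cells are the key to optimal pointwise rates, and they constrain the splits to obtain them. We show that unconstrained splits produce the right shape, which need not be round.

We borrow several ideas. Uniform concentration over cells is from Wager and Walther (2015). The link between a large gain and a balanced split is in Klusowski (2019). Our treatment of additive functions follows Klusowski and Tian (2024) and Mazumder and Wang (2023). Brutzkus et al.\ (2020) use a random perturbation to rule out bad cases for greedy trees on binary data. Lafferty and Wasserman (2008), Bertin and Lecu\'e (2008) and Kpotufe et al.\ (2016) use derivatives to choose bandwidths or variables for estimation. Bias correction by a higher order fit is studied by Calonico et al.\ (2018).

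\bigskip

{\bf Paper Outline.}
Section 2 defines the forest and the smoother. Section 3 gives the limit theorems. Section 4 describes the leaves of the forest. Section 5 identifies functions that satisfy our conditions, and Section 6 lists some limitations. All proofs are in the appendix.

\section{Forest-Guided Smoothers}

Let $D_1$ and $D_2$ be independent samples, each with $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$. Let $\nu$ be the law of $X$, let $\mu(u)=\E[Y|X=u]$, and fix a target point $x$.

Cutting a box $A$ along coordinate $j$ at $z$ gives $A'=A\cap\{u_j\le z\}$ and $A''=A\setminus A'$. The gain of the cut is
$$
\Delta(A,j,z)=\frac{\nu(A')\nu(A'')}{\nu(A)}\bigl(m(A')-m(A'')\bigr)^2,
\qquad m(A)=\E[Y|X\in A].
$$
It is zero if either part has no mass. Write $\Delta^*(A)=\sup_{j,z}\Delta(A,j,z)$.

We grow $B$ trees on $D_1$. Tree $k$ uses resampling weights $\pi_{k1},\ldots,\pi_{kn}\ge0$ that sum to one. Let $\hat\nu$, $\hat m$ and $\hat\Delta$ be the versions of $\nu$, $m$ and $\Delta$ computed from this weighted sample. At each node the tree finds a cut that maximizes $\hat\Delta$ over all $j$ and $z$. It makes the cut if $\hat\Delta\ge\tau$, and otherwise the node is a leaf. This is CART with the usual threshold on the impurity decrease. Fully grown trees can also be used, by stopping at the first cut whose gain is below $\tau$.

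Let $A_k$ be the leaf of tree $k$ that contains $x$. The forest weights and their second moment matrix are
$$
w_i(x)=\frac1B\sum_{k=1}^B\frac{\pi_{ki}I(X_i\in A_k)}{\hat\nu(A_k)},
\qquad
\Sigma=\sum_{i\in D_1}w_i(x)(X_i-x)(X_i-x)^T .
$$
The forest estimate is $\hat\mu_{RF}(x)=\sum_iw_i(x)Y_i$. Put $W_j=\Sigma_{jj}^{1/2}$. For a set $J$ of coordinates, let $H=(\Sigma_{JJ})^{1/2}$. When $J$ contains all coordinates this is the matrix $H_x$ of VW, up to a scalar factor. We write $J_x$ for the set of coordinates that at least one tree cuts on the way to $x$.

The forest also tells us how to choose $h$. Fix a smoothness level $\beta>1$ and an undersmoothing factor $\eta\in[1/\log n,1]$. Let $h$ be the unique solution of
\begin{equation}\label{eq:rule}
n\,(h\hat\rho)^{2\beta}\prod_{j\in J}\min(1,hW_j)=\eta^2,
\qquad
\hat\rho=\Bigl(\tau\Big/\prod_{j\in J}W_j\Bigr)^{1/2}.
\end{equation}
It will turn out that $\hat\rho$ measures how much $\mu$ can vary over a leaf. So (\ref{eq:rule}) balances a bias of order $(h\hat\rho)^\beta$ against the standard error.

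Let $K\ge0$ be a bounded, spherically symmetric kernel that vanishes for $\|v\|>1$ and is bounded away from zero for $\|v\|\le1/2$. Using $D_2$, fit a polynomial of degree $t$ in $(X_i-x)_J$ by least squares with weights $K\bigl((hH)^{-1}(X_i-x)_J\bigr)$. Let $\mu^\dagger(x)$ be the intercept. It is linear in the responses, and we define
\begin{equation}\label{eq:est}
\mu^\dagger(x)=\sum_{i\in D_2}\ell_iY_i,
\qquad
s^2(x)=\sum_{i\in D_2}\ell_i^2\bigl(Y_i-\mu^\dagger(x)\bigr)^2 .
\end{equation}
The interval is $C_n(x)=\mu^\dagger(x)\pm z_{\alpha/2}\,s(x)$. Here the bias is reduced by the degree of the fit, which works even when the window reaches the boundary of the cube. Section 3.3 treats the jackknife.

\section{Confidence Intervals}

\subsection{Assumptions}

(B1) After relabeling, $X=(U,Z)$, where $U\in[0,1]^p$ has a Lipschitz density $f$ that is bounded away from zero. The vector $Z$ is independent of $U$ and has any distribution. The function $\mu$ depends only on $U$. Also, $|Y|\le1$ and ${\rm Var}(Y|X)\ge\sigma_0^2>0$.

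\smallskip

We call $U$ the core, and a box that restricts only $U$ a core box. The number $p$ is fixed and the core is unknown. It may contain irrelevant covariates that are correlated with the relevant ones. When $d$ is fixed we can take $p=d$, and then no independence is assumed.

\smallskip

(B2) There is a vector of strengths $b\in[0,1]^p$ such that
$$
|\mu(u)-\mu(u')|\le L\sum_{j\le p}b_j|u_j-u_j'| .
$$
There are also a polynomial $P$ of degree at most $t$ and a nondecreasing function $\omega\le L$ such that
$$
|\mu(u)-P(u)|\le\delta(u)^\beta\,\omega(\delta(u)),
\qquad\delta(u)=\max_{j\le p}b_j|u_j-x_j| .
$$

The vector $b$ is unknown and may change with $n$. Covariate $j$ is irrelevant if $b_j=0$. For a core box $A$ with side lengths $a_1,\ldots,a_p$, put $R(A)=\max_jb_ja_j$.

\smallskip

(B3) There is $c_0>0$ such that $\Delta^*(A)\ge c_0\,\nu(A)R(A)^2$ for every core box $A$ of positive volume whose closure contains $x$.

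\smallskip

This is a condition on $\mu$ and $f$ alone. It is a local relative of the sufficient impurity decrease condition of Chi et al.\ (2022). Section 5 shows that it is generic.

\smallskip

(B4) We have $B\le n^{C_0}$. The resampling weights are independent of the data, and $\max_{k,i}\pi_{ki}\le C_0\log n/n$ with probability at least $1-C_0/n$. For a large enough constant $C_1$,
$$
C_1\log n\,\log(nd)\ \le\ n\tau\ \le\ n^{(2\beta-2)/(2\beta+p)}/\log^2n .
$$

The bootstrap satisfies the condition on the weights, and so does subsampling a fixed fraction. The choice $\tau=\log^3(nd)/n$ works for large $n$ if $\log d$ is at most a small power of $n$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p,\beta,t,L,c_0,C_0,\sigma_0$, the kernel, and the bounds and Lipschitz constant of $f$. In particular, they do not depend on $n$, $d$ or $b$. We write $a\asymp a'$ if $ca'\le a\le Ca'$.

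\subsection{A Centered Limit Theorem}

Define
$$
\phi_j(r)=\min(1,r/b_j),\qquad V(r)=\prod_{j\le p}\phi_j(r),
$$
with $\phi_j\equiv1$ if $b_j=0$. Let $r_n$ solve $n\,r_n^{2\beta}\,V(r_n)=\eta^2$. Someone who knew $b$ would use the bandwidth $\phi_j(r_n)$ for covariate $j$. Note that $r_n\le n^{-1/(2\beta+p)}$.

\begin{theorem}\label{thm:main}
Assume (B1)--(B4) and one of the following.
\begin{enumerate}
\item[(i)] $d=p$ and $J=\{1,\ldots,d\}$.
\item[(ii)] $J=J_x$, and every nonzero $b_j$ is at least $C_2\tau^{1/(p+2)}$ for a large enough constant $C_2$.
\end{enumerate}
Let $\epsilon_n=n^{-1/(4\beta+2p)}$. Then
$$
\sup_z\left|\P\left(\frac{\mu^\dagger(x)-\mu(x)}{s(x)}\le z\right)-\Phi(z)\right|
\le C\eta\,\omega(Cr_n)+C\epsilon_n .
$$
Moreover, $s(x)\asymp r_n^\beta/\eta$ with probability at least $1-C\epsilon_n$.
\end{theorem}

Thus the coverage of $C_n(x)$ tends to $1-\alpha$ if $\eta\to0$, however slowly. If $\omega(\delta)\to0$ as $\delta\to0$ we can simply take $\eta=1$. This covers a function with $t\ge2$ continuous derivatives, for which we set $\beta=t$. If $b$ has $d_0$ ones and is otherwise zero, we then get
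$$
\frac{\mu^\dagger(x)-\mu(x)}{s(x)}\rightsquigarrow N(0,1),
\qquad s(x)\asymp n^{-t/(2t+d_0)} .
$$

In case (i) there is no lower bound on the nonzero $b_j$. Coverage is uniform over all $b\in[0,1]^d$, including strengths too small for the forest to detect. So the result does not rest on consistent variable selection. The next result shows that $r_n^\beta$ is the best possible order of the length, even when $b$ is known.

\begin{proposition}\label{prop:lower}
Let $Y\in\{-1,1\}$, $\eta=1$ and $\alpha<1/2$. Suppose (B1)--(B3) hold for $\mu_0$, with $|\mu_0|\le1/2$. For every small enough $\epsilon>0$ there is a function $\mu_1$ with the following properties. It satisfies (B2) and (B3) with the same $b$, and with $L$, $\omega$ and $\sqrt{c_0}$ changed by at most $C\epsilon$. Any interval with coverage at least $1-\alpha$ under both functions has expected length at least $(1-2\alpha)\epsilon r_n^\beta/2$ under $\mu_0$.
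\end{proposition}

\subsection{The Generalized Jackknife}

We now turn to the estimator of VW, which follows Ruppert (1997). Fix $t\ge2$ and at least $t$ distinct positive numbers $\alpha_l$. Compute the local linear estimates in the coordinates $J$ with bandwidths $\alpha_lhH$. Regress them on $(1,\alpha_l^2,\ldots,\alpha_l^t)$ and let $\mu^\dagger(x)$ be the intercept. Define $s(x)$ by (\ref{eq:est}) with the resulting weights. In this subsection the constants may also depend on the grid and on the fixed functions $\mu$ and $f$.

\begin{theorem}\label{thm:jack}
Assume (B1). Suppose $\mu\in C^t$ depends only on a fixed set $S$ of $d_0\ge1$ core coordinates, $x_S$ is an interior point, and $f\in C^{t-2}$.
\begin{enumerate}
\item[(a)] Let $J$ and $hH$ come from any forest built on $D_1$. Suppose that, with probability tending to one, $J=S$ and the eigenvalues of $hH$ lie in $[cr,Cr]$, where $nr^{d_0}\to\infty$ and $nr^{d_0+2t}=O(1)$. Then $(\mu^\dagger(x)-\mu(x))/s(x)\rightsquigarrow N(0,1)$, and $s(x)\asymp(nr^{d_0})^{-1/2}$ with probability tending to one.
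\item[(b)] Suppose (B3) and (B4) hold with $\beta=t$ and with $b$ the indicator of $S$. Let $J=\{j\in J_x:W_j\le1/\log n\}$ and let $h$ solve (\ref{eq:rule}) with $\eta=1$. Then the hypothesis of (a) holds with $r=n^{-1/(2t+d_0)}$.
\end{enumerate}
\end{theorem}

When $S$ contains all the covariates, part (a) is the theorem of VW with the bias expansion proved and the range of bandwidths corrected. Part (b) shows that greedy trees deliver its hypothesis. It also gives a precise version of their remark on irrelevant variables.

\bigskip

{\bf Remark.}
The range stated in VW does need correcting. Take $d=1$, $t=2$, $X$ uniform on $[-1,1]$, $\mu(u)=u^4$, $x=0$, $H=n^{-a}$ and a fixed grid. Their assumptions hold for every $0<a<1$. The intercept in the regression of $\alpha_l^4$ on $(1,\alpha_l^2)$ is strictly negative, by the Cauchy--Schwarz inequality. So the jackknife has bias of order $n^{-4a}$. This dominates the standard error $n^{-(1-a)/2}$ when $a<1/9$.

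\subsection{Discussion of Other Methods}

The debiased Mondrian forest has rate $n^{-\beta/(2\beta+d)}$ and needs a density of smoothness $\beta-1$. Theorem \ref{thm:main} replaces $d$ by the number of relevant covariates, interpolates between dimensions when some covariates are weak, and needs only a Lipschitz density. It also applies on the boundary. On the other hand, the Mondrian theory needs neither sample splitting nor (B3).

Some condition like (B3) is unavoidable, because uniformly valid intervals cannot adapt over nested smoothness classes (Low 1997). Here (B3) ties the unknown $b$ to something the data can reveal. Self-similarity plays the same role in Gin\'e and Nickl (2010).

\section{The Shape of the Forest}

The results above rest on the following description of the leaves. Let $\rho$ solve $\rho^2V(\rho)=\tau$, and let $D={\rm diag}(\phi_1(\rho),\ldots,\phi_p(\rho))$.

\begin{theorem}\label{thm:shape}
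Assume (B1)--(B4). With probability at least $1-C/n$:
\begin{enumerate}
\item[(a)] no tree cuts a coordinate of $Z$;
\item[(b)] in every tree, side $j\le p$ of the leaf containing $x$ has length $\asymp\phi_j(\rho)$;
\item[(c)] the core block of $\Sigma$ lies between $cD^2$ and $CD^2$ in the positive semidefinite order;
\item[(d)] $|\hat\mu_{RF}(x)-\mu(x)|\le C\rho$.
\end{enumerate}
\end{theorem}

So CART makes each side inversely proportional to the strength of the covariate, up to the width of the cube. An irrelevant covariate keeps a side of constant length, even if it is correlated with the relevant ones. The condition number of $H_x$ therefore diverges as soon as there are both strong and irrelevant covariates, and the assumption in VW fails.

Part (d) concerns the forest itself. With $d_0$ strong covariates, the rest irrelevant, and $\tau=\log^3(nd)/n$, its error at $x$ is at most $C(\log^3(nd)/n)^{1/(d_0+2)}$. Up to logarithms, this is the minimax rate for Lipschitz functions of $d_0$ variables.

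\section{Examples}

Let $f$ be as in (B1). Let $g\in C^1([0,1]^p)$ depend only on the coordinates in a set $S$. For $b\in[0,1]^p$ vanishing outside $S$, define
$$
\mu_b(u)=g\bigl(x+b\circ(u-x)\bigr),
$$
where $\circ$ is the coordinatewise product. The indicator of $S$ gives $\mu_b=g$, and decreasing $b_j$ weakens covariate $j$. If $g\in C^t$ with $t\ge2$, Taylor's theorem gives (B2) with $\beta=t$ and $\omega(\delta)\to0$, uniformly in $b$. Call $x$ \emph{regular} for $g$ if $\partial_jg(x)\ne0$ for all $j\in S$.

\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item[(a)] If $g$ is additive, then at each regular $x$ all the functions $\mu_b$ satisfy (B3) with a common constant $c_0$.
\item[(b)] For any $g$, let
$$
g_\theta(u)=g(u)+\sum_{j\in S}\sum_{k=1}^{4p+1}\theta_{jk}u_j^k .
$$
For Lebesgue almost every $\theta$, the conclusion of (a) holds for $g_\theta$, and almost every $x$ is regular for $g_\theta$.
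\end{enumerate}
\end{theorem}

Thus the exceptional functions meet every translate of a fixed finite dimensional space in a null set. This is the meaning of ``almost every function'' in Hunt et al.\ (1992). No additivity or monotonicity is needed.

\bigskip

{\bf A weak covariate.}
Let $d=2$, $b=(1,n^{-\gamma})$ and $\eta=1$, with $\gamma\ge0$ unknown. The length is of order $n^{-\beta\kappa}$, where
$$
\kappa=\min\left\{\frac{1+\gamma}{2\beta+2},\ \frac1{2\beta+1}\right\}.
$$
It moves continuously from the two dimensional rate to the one dimensional rate.

\bigskip

{\bf The test functions of VW.}
Their sum of two logistic curves is additive, and every point is regular. Their other multivariate example is
$$
10\sin(\pi u_1u_2)+20(u_3-0.5)^2+10u_4+5u_5,
$$
with a uniform design. Take $b=(1,\ldots,1)$ and a regular $x$. By Step 3 of the proof of Theorem \ref{thm:generic}, it suffices that no conditional mean given one coordinate is constant on a box through $x$. This is clear for $u_3,u_4,u_5$. For $u_1$, the mean is a constant plus $10$ times an average of $\sin(\pi u_1v)$ over an interval of values $v$ containing $x_2>0$. This is analytic in $u_1$ with positive derivative at zero, so it is constant on no interval. The same holds for $u_2$. Hence (B3) holds.

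\section{Discussion}

Condition (B3) cannot simply be dropped. For $\mu(u)=(u_1-\frac12)(u_2-\frac12)$ with a uniform design, every cut of the root has zero gain. With high probability no tree splits, and the forest learns nothing. The constant $c_0$ deteriorates near such functions and near points that are not regular.

Our trees examine every covariate at each node. We have not treated feature subsampling, which forces cuts on irrelevant covariates. When $d$ grows we need $Z$ to be independent of the core. Finally, the smoothness $\beta$ is an input to the method.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bertin, K. and Lecu\'e, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. {\em Electron. J. Stat.} 2.
\item Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
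\item Bloniarz, A., Talwalkar, A., Yu, B. and Wu, C. (2016). Supervised neighborhoods for distributed nonparametric regression. {\em AISTATS}.
\item Brutzkus, A., Daniely, A. and Malach, E. (2020). ID3 learns juntas for smoothed product distributions. {\em COLT}.
\item Calonico, S., Cattaneo, M. and Farrell, M. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. {\em JASA} 113.
\item Cattaneo, M., Klusowski, J. and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
\item Cattaneo, M., Klusowski, J. and Underwood, W. (2025). Inference with Mondrian random forests. arXiv:2310.09702.
\item Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. {\em Ann. Statist.} 50.
\item Friedberg, R., Tibshirani, J., Athey, S. and Wager, S. (2021). Local linear forests. {\em J. Comput. Graph. Statist.} 30.
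\item Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. {\em Ann. Statist.} 38.
\item Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. {\em Bull. Amer. Math. Soc.} 27.
\item Klusowski, J. (2019). Analyzing CART. arXiv:1906.10086.
\item Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. {\em JASA} 119.
\item Kpotufe, S., Boularias, A., Schultz, T. and Kim, K. (2016). Gradients weights improve regression and classification. {\em JMLR} 17.
\item Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. {\em Ann. Statist.} 36.
\item Low, M. (1997). On nonparametric confidence intervals. {\em Ann. Statist.} 25.
\item Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. {\em NeurIPS}.
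\item Ruppert, D. (1997). Empirical-bias bandwidths for local polynomial nonparametric regression and density estimation. {\em JASA} 92.
\item Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. {\em Ann. Statist.} 43.
\item Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. {\em COLT}.
\item Verdinelli, I. and Wasserman, L. (2021). Forest guided smoothing. arXiv:2103.05092.
\item Vu, B. D. and Watson, D. (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
\item Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. {\em JASA} 113.
\item Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\end{list}}

\section*{Appendix}

We first prove Theorem \ref{thm:shape}, then the limit theorems, and then Theorem \ref{thm:generic}. We may assume that $n$ is large. Put $\lambda=\log n\,\log(nd)/n$, so that $\tau\ge C_1\lambda$. We use the following facts often:
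$$
\phi_j(r)\le\phi_j(Mr)\le M\phi_j(r)\quad(M\ge1),
\qquad V(r)\ge r^p\quad(r\le1).
$$
In particular, $\rho\le\tau^{1/(p+2)}\le1$.

\begin{lemma}\label{lem:conc}
With probability at least $1-C/n$, the following hold for every tree. If $E$ is a core box, or one part of a cut of a core box, and $\nu(E)\ge C\lambda$, then
\begin{equation}\label{eq:cell}
\tfrac12\le\hat\nu(E)/\nu(E)\le\tfrac32,
\qquad|\hat m(E)-m(E)|\le C\sqrt{\lambda/\nu(E)} .
\end{equation}
For every cut of every core box,
\begin{equation}\label{eq:gain}
\hat\Delta\le C(\Delta+\lambda),\qquad\Delta\le C(\hat\Delta+\lambda).
\end{equation}
\end{lemma}

{\sc Proof.}
Condition on resampling weights that satisfy the bound in (B4). For each coordinate, take the open and closed half-lines that end at its quantiles of order $i/n$, together with the empty set and the whole line. Every half-line lies between two of these whose probabilities differ by at most $1/n$. Each set $E$ is an intersection of at most $2p+1$ coordinate half-spaces, at most one of them outside the core. So there are at most $d\,n^C$ pairs $(E^-,E^+)$ such that every $E$ satisfies $E^-\subset E\subset E^+$ for one pair, with $\nu(E^+\setminus E^-)\le C/n$.

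Let $\xi$ be $1$ or $Y$. For a fixed set $F$, the sum $\sum_i\pi_{ki}\xi_iI(X_i\in F)$ has independent terms bounded by $C_0\log n/n$, and variance at most $\nu(F)C_0\log n/n$. Apply Bernstein's inequality with $F=E^-$ and $F=E^+\setminus E^-$, and take a union bound over pairs and trees. With probability at least $1-C/n$, for all $E$,
$$
\Bigl|\sum_i\pi_{ki}\xi_iI(X_i\in E)-\E[\xi I(X\in E)]\Bigr|\le C\bigl(\sqrt{\lambda\nu(E)}+\lambda\bigr).
$$
This gives (\ref{eq:cell}).

For (\ref{eq:gain}), let $E$ be the part with the smaller mass. If $\nu(E)<C\lambda$, then $\Delta\le4\nu(E)$ and $\hat\Delta\le4\hat\nu(E)$ are both at most a constant times $\lambda$. Otherwise (\ref{eq:cell}) applies to both parts. The mass factors in $\Delta$ and $\hat\Delta$ are then both $\asymp\nu(E)$, and the two differences of means differ by at most $C\sqrt{\lambda/\nu(E)}$. This gives (\ref{eq:gain}). $\Box$

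\bigskip

{\sc Proof of Theorem \ref{thm:shape}.}
Work on the event of Lemma \ref{lem:conc}.

{\em Step 1. Cuts are nearly optimal.}
Let a node $A$ be a core box. If it is cut, the chosen cut has $\hat\Delta\ge\tau\ge C_1\lambda$ and maximizes $\hat\Delta$. For large $C_1$, (\ref{eq:gain}) shows that its population gain satisfies
\begin{equation}\label{eq:greedy}
\Delta\ge c\max\{\tau,\Delta^*(A)\}.
\end{equation}
If $A$ is a leaf, (\ref{eq:gain}) gives $\Delta^*(A)\le C\tau$. A cut of a core box along $Z$ has $\Delta=0$ by independence, so it is never chosen. By induction every node is a core box. This proves (a).

{\em Step 2. Which sides can be cut.}
Let $A$ be a node that contains $x$ and is cut along $j$. Write $R=R(A)$. By (B2), $\mu$ varies by at most $CR$ on $A$. Since the gain is positive, $R>0$. Let
$$
M(z)=\E[\mu(U)\,|\,U\in A,\ U_j=z].
$$
Because $f$ is Lipschitz and bounded below, the conditional densities of the other core coordinates at $z$ and $z'$ have ratio $1+O(|z-z'|)$. Changing $z$ inside $\mu$ costs at most $Lb_j|z-z'|$, and changing the density costs at most $CR|z-z'|$. Hence $|M(z)-M(z')|\le C(b_j+R)|z-z'|$. Both $m(A')$ and $m(A'')$ are averages of $M$, so
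$$
|m(A')-m(A'')|\le C\min\{R,\ (b_j+R)a_j\}.
$$
Let $\vartheta=\nu(A')/\nu(A)$. By (\ref{eq:greedy}) and (B3),
$$
\vartheta(1-\vartheta)\bigl(m(A')-m(A'')\bigr)^2\ge cR^2 .
$$
The last two displays imply
$$
\vartheta(1-\vartheta)\ge c,\qquad a_j\ge\frac{cR}{b_j+R}\ge\frac c2\,\phi_j(R).
$$
Since $f$ is bounded above and below, both parts keep at least a fixed fraction of side $j$.

{\em Step 3. The shape of every node on the path.}
We claim that every node $A$ containing $x$ satisfies
\begin{equation}\label{eq:shape}
c\,\phi_j(R(A))\le a_j\le\phi_j(R(A)),\qquad j\le p .
\end{equation}
The upper bound is the definition of $R$. The lower bound holds if side $j$ has never been cut, as then $a_j=1$. Otherwise let $\tilde A$ be the last ancestor that was cut along $j$. Step 2 gives $a_j\ge c\,\phi_j(R(\tilde A))$, and $R(\tilde A)\ge R(A)$. This proves (\ref{eq:shape}). It follows that $\nu(A)\asymp V(R(A))$.

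{\em Step 4. Where the path stops.}
Let $A$ be the leaf containing $x$. By Step 1, (B3) and Step 3, $R(A)^2V(R(A))\le C\tau$. Since $V$ is nondecreasing, $R(A)\le C\rho$.

If $A$ is the root, then $b_j\le C\rho$ for all $j$, so $\phi_j(\rho)\asymp1$ and (b) holds. Otherwise let $\tilde A$ be its parent. By (\ref{eq:greedy}),
$$
c\tau\le\Delta^*(\tilde A)\le C\nu(\tilde A)R(\tilde A)^2\le CV(R(\tilde A))R(\tilde A)^2 .
$$
So $R(\tilde A)\ge c\rho$, and Step 2 gives $R(A)\ge cR(\tilde A)$. Thus $R(A)\asymp\rho$, and (\ref{eq:shape}) gives (b).

{\em Step 5. The matrix.}
The upper bound in (c) follows from (b). For the lower bound, divide the leaf into $3^p$ congruent boxes. Each has mass $\asymp V(\rho)=\tau/\rho^2\ge C_1\lambda$. By (\ref{eq:cell}), each carries a fixed fraction of the leaf's empirical mass.

Fix a unit vector $v$ and put $q(u)=\sum_jv_j(u_j-x_j)/a_j$. Consider the two opposite corner boxes selected by the signs of $v$. The minimum of $q$ on one exceeds its maximum on the other by $\|v\|_1/3\ge1/3$. So $|q|\ge1/6$ throughout one of them, and the empirical mean of $q^2$ on the leaf is at least $c$. The leaf's second moment matrix about $x$ therefore dominates $c\,{\rm diag}(a_j^2)$. Averaging over the trees gives (c).

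Finally, by (\ref{eq:cell}),
$$
|\hat m(A)-\mu(x)|\le CR(A)+C\sqrt{\lambda/V(\rho)}\le C\rho .
$$
Averaging over the trees gives (d). $\Box$

\begin{lemma}\label{lem:clt}
Condition on $D_1$ and on the covariates in $D_2$. Suppose the weights in (\ref{eq:est}) are then fixed, sum to one, and satisfy $|\ell_i|\le C/N$, with at most $CN$ of them nonzero. Suppose that $|\mu(X_i)-\mu(x)|\le Cr$ whenever $\ell_i\ne0$, and that
$$
\Bigl|\sum_i\ell_i\mu(X_i)-\mu(x)\Bigr|\le\zeta N^{-1/2},\qquad\zeta\le C .
$$
For small $r$ and large $N$, the Kolmogorov distance from $(\mu^\dagger(x)-\mu(x))/s(x)$ to $N(0,1)$ is at most $C(\zeta+r+N^{-1/4})$. Also, $s(x)\asymp N^{-1/2}$ with probability at least $1-CN^{-1/2}$.
\end{lemma}

{\sc Proof.}
Let $\varepsilon_i=Y_i-\mu(X_i)$ and $\sigma_\ell^2={\rm Var}(\sum_i\ell_i\varepsilon_i)$. The Cauchy--Schwarz inequality gives $\sum_i\ell_i^2\ge c/N$, so $\sigma_\ell^2\asymp1/N$. By the Berry--Esseen theorem for independent summands, $\sum_i\ell_i\varepsilon_i/\sigma_\ell$ is within $C\sum_i|\ell_i|^3/\sigma_\ell^3\le CN^{-1/2}$ of $N(0,1)$.

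By Chebyshev's inequality, with probability at least $1-CN^{-1/2}$,
$$
\Bigl|\sigma_\ell^{-2}\sum_i\ell_i^2\varepsilon_i^2-1\Bigr|\le N^{-1/4},
\qquad|\mu^\dagger(x)-\mu(x)|\le N^{-1/4}.
$$
On this event $|Y_i-\mu^\dagger(x)-\varepsilon_i|\le Cr+N^{-1/4}$ whenever $\ell_i\ne0$. The triangle inequality gives $|s(x)/\sigma_\ell-1|\le C(r+N^{-1/4})$. The bias shifts the standardized sum by at most $C\zeta$. The result follows because $\sup_z|\Phi(z(1+e)+e')-\Phi(z)|\le C(|e|+|e'|)$ for $|e|\le1/2$. $\Box$

\bigskip

{\sc Proof of Theorem \ref{thm:main}.}
Condition on $D_1$, on the event of Theorem \ref{thm:shape}. Write $r=r_n$ and $N=nV(r)=\eta^2r^{-2\beta}$.

In both cases $J$ lies in the core and contains every $j$ with $b_j>0$. In case (ii) this holds because side $j$ of each leaf is at most $C\rho/b_j\le C/C_2<1$, so it has been cut. Consequently $\phi_j\equiv1$ for core coordinates outside $J$.

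{\em Step 1. The choice of $h$.}
Since $r\le n^{-1/(2\beta+p)}$ and $\eta\ge1/\log n$, (B4) gives
$$
r^2V(r)=\eta^2r^{2-2\beta}/n\ge\tau .
$$
Hence $h_0=r/\rho\ge1$, and so $\min\{1,h_0\phi_j(\rho)\}=\phi_j(r)$.

By Theorem \ref{thm:shape}(c), $W_j\asymp\phi_j(\rho)$ for $j\in J$. Therefore $\hat\rho^2\asymp\tau/V(\rho)=\rho^2$. Let $F(h)$ be the left side of the first equation in (\ref{eq:rule}). We have shown that $F(h_0)\asymp nr^{2\beta}V(r)=\eta^2$. Since $F(Mh)\ge M^{2\beta}F(h)$ for $M\ge1$, it follows that $h\asymp h_0$.

{\em Step 2. The weights.}
For $u$ in the cube, let $v=(hH)^{-1}(u-x)_J$ and $y_j=(u_j-x_j)/\phi_j(r)$ for $j\in J$. By Theorem \ref{thm:shape}(c),
$$
\|v\|^2\asymp\sum_{j\in J}\frac{(u_j-x_j)^2}{h_0^2\phi_j(\rho)^2}.
$$
Since also $|u_j-x_j|\le1$, we find that $\|v\|\le1$ implies $\|y\|_\infty\le C$. Conversely, $\|y\|_\infty\le c$ implies $\|v\|\le1/2$. For $c\le1/2$, at least one orthant of $\{\|y\|_\infty\le c\}$ corresponds entirely to points of the cube.

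Let $\psi(y)$ be the vector of monomials of degree at most $t$, starting with $1$, and put
$$
\hat\Gamma=\frac1N\sum_iK(v_i)\psi(y_i)\psi(y_i)^T .
$$
The density of $X_J$ is bounded above and below, and the change of variables to $y$ has Jacobian $V(r)$. Integrating over the orthant gives $\E\hat\Gamma\succeq cI$. The entries of $\hat\Gamma$ have variance at most $C/N$. So, with probability at least $1-C/N$, we have $\hat\Gamma\succeq cI/2$ and at most $CN$ points receive weight. On this event
$$
\ell_i=N^{-1}K(v_i)\,e_1^T\hat\Gamma^{-1}\psi(y_i),\qquad|\ell_i|\le C/N .
$$
These weights reproduce, at $x$, all polynomials of degree at most $t$ in $u_J$.

{\em Step 3. The bias.}
Neither $\mu$ nor $\delta$ depends on coordinates with $b_j=0$. Setting those coordinates equal to $x_j$ in $P$, we may assume that $P$ depends only on $u_J$. Also $P(x)=\mu(x)$.

If $\ell_i\ne0$, then $\delta(X_i)\le C\max_jb_j\phi_j(r)\le Cr$, and so $|\mu(X_i)-\mu(x)|\le Cr$. Therefore
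$$
\Bigl|\sum_i\ell_i\mu(X_i)-\mu(x)\Bigr|
=\Bigl|\sum_i\ell_i(\mu-P)(X_i)\Bigr|
\le Cr^\beta\omega(Cr)=C\eta\,\omega(Cr)N^{-1/2}.
$$
Now apply Lemma \ref{lem:clt}. Since $N\ge n^{2\beta/(2\beta+p)}/\log^2n$ and $\beta>1$, we have $r+N^{-1/4}\le C\epsilon_n$. The excluded events have probability at most $C/n+C/N\le C\epsilon_n$. Finally, $N^{-1/2}=r^\beta/\eta$. $\Box$

\bigskip

{\sc Proof of Theorem \ref{thm:jack}.}
(a) Condition on $D_1$. Write $hH=rH_0$, where $H_0$ lies in a fixed compact set of positive definite matrices, and let $N=nr^{d_0}$. Below we drop the subscript $S$, and $f_S$ is the density of $X_S$.

The regression on $(1,\alpha_l^2,\ldots,\alpha_l^t)$ has full rank by Descartes' rule of signs. So $\mu^\dagger(x)$ is a fixed linear combination of the local linear estimates, with coefficients $c_l$ satisfying
$$
\sum_lc_l=1,\qquad\sum_lc_l\alpha_l^k=0\quad(2\le k\le t).
$$
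Step 2 above, with polynomials of degree one, shows that the combined weights meet the size conditions of Lemma \ref{lem:clt} with probability tending to one. It remains to bound the bias.

By Taylor's theorem, $\mu(x+y)$ is an affine function plus $\sum_{k=2}^tP_k(y)+o(\|y\|^t)$, with $P_k$ homogeneous of degree $k$. The affine part is reproduced exactly, and the remainder contributes $o_P(r^t)$. Put $\psi(v)=(1,v^T)^T$ and
\begin{align*}
\Gamma(z)&=\int K(v)\psi(v)\psi(v)^Tf_S(x+zH_0v)\,dv,\\
\gamma_k(z)&=\int K(v)\psi(v)P_k(H_0v)f_S(x+zH_0v)\,dv .
\end{align*}
At $z=\alpha_lr$, the sample versions of these integrals have error $O_P(N^{-1/2})$. Hence the local linear weights applied to $P_k(X_i-x)$ give
$$
z^kF_k(z)+O_P(r^kN^{-1/2}),\qquad F_k(z)=e_1^T\Gamma(z)^{-1}\gamma_k(z).
$$
Near zero, $F_k$ has $t-2$ derivatives in $z$ that are jointly continuous in $(z,H_0)$. So $z^kF_k(z)$ is a linear combination of $z^2,\ldots,z^t$ plus $o(z^t)$, uniformly in $H_0$. The coefficients do not depend on $l$, so the $c_l$ remove these powers. The total bias is
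$$
o_P(r^t)+O_P(r^2N^{-1/2})=o_P(N^{-1/2}),
$$
because $Nr^{2t}=O(1)$. Lemma \ref{lem:clt} completes the proof.

(b) Here $\rho=\tau^{1/(d_0+2)}$, which is $o(1/\log n)$. On the event of Theorem \ref{thm:shape}, each $j\in S$ is cut and has $W_j\asymp\rho$. Every other core coordinate has $W_j\ge c$, and no coordinate of $Z$ is cut. So $J=S$ and the eigenvalues of $H$ are $\asymp\rho$. Step 1 of the previous proof gives $h\asymp r/\rho$. $\Box$

\bigskip

The last two proofs use the following form of the gain. With $\vartheta=\nu(A')/\nu(A)$,
\begin{equation}\label{eq:cov}
\sqrt{\frac{\Delta(A,j,z)}{\nu(A)}}
=\frac{\bigl|{\rm Cov}\bigl(\mu(X),I(X_j>z)\,\big|\,X\in A\bigr)\bigr|}{\sqrt{\vartheta(1-\vartheta)}} .
\end{equation}
Let $G(A;\mu)=\sqrt{\Delta^*(A)/\nu(A)}$. By (\ref{eq:cov}), $G(A;\cdot)$ is a seminorm, and it is at most the standard deviation of $\mu(X)$ given $X\in A$. Condition (B3) says that $G(A;\mu)\ge\sqrt{c_0}\,R(A)$.

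\bigskip

{\sc Proof of Theorem \ref{thm:generic}.}
In this proof the constants may depend on $g$, $f$ and $x$, but not on $b$ or $A$. Write $R=R(A)$, and suppose $R>0$.

{\em Step 1. Additive functions.}
Let $g=\sum_{j\in S}g_j(u_j)$, so that $\mu_b=\sum_j\mu_j(u_j)$ with $|\mu_j'|\le Cb_j$. Conditionally on $X\in A$,
$$
{\rm Var}(\mu_b)=\sum_j\int\mu_j'(z)\,{\rm Cov}\bigl(\mu_b,I(X_j>z)\bigr)\,dz\le CR\,G(A;\mu_b),
$$
where each integral is over side $j$.

The variance is also at least $c$ times the variance under the uniform law on $A$. The latter is the sum over $j$ of the variances of $g_j$ on intervals of length $b_ja_j$ that contain $x_j$. Each such interval has a subinterval, of a fixed fraction of its length, on which $|g_j'|\ge|g_j'(x_j)|/2$. So ${\rm Var}(\mu_b)\ge cR^2$, and $G(A;\mu_b)\ge cR$. This proves (a).

{\em Step 2. Small $R$.}
Let $g$ be general and let $x$ be regular. On $A$, the function $\mu_b$ differs from its linearization at $x$ by $o(R)$, uniformly in $b$ and $A$. Step 1 applies to the linearization. By the seminorm property, there is $R_0>0$ such that $G(A;\mu_b)\ge cR$ whenever $R\le R_0$.

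{\em Step 3. Large $R$.}
Describe the closure of a box by its lower corner $l$ and its sides $a$, now allowing sides of length zero. The parameter $\xi=(x,b,l,a)$, with $l\le x\le l+a$, ranges over a compact subset of $\mathbb{R}^{4p}$. Let $v\in[0,1]^p$ have density proportional to $f(l+a\circ v)$, and define
$$
M_j(y;\xi)=\E\bigl[g\bigl(x+b\circ(l+a\circ v-x)\bigr)\,\big|\,v_j=y\bigr].
$$
This function is Lipschitz in $(y,\xi)$. Suppose that
\begin{equation}\label{eq:flat}
M_j(\cdot\,;\xi)\mbox{ is not constant whenever }b_ja_j>0 .
\end{equation}
For each $y\in(0,1)$, the expression (\ref{eq:cov}) for the cut $v_j\le y$ is continuous in $\xi$. If it vanishes for all $y$, then $M_j$ is constant. So its supremum over $j$ and $y$ is lower semicontinuous in $\xi$, and it is positive when $R>0$. For fixed $x$, it therefore has a positive minimum on the compact set $\{R\ge R_0\}$. Since $R\le1$, this and Step 2 give (B3) with one constant for all $b$. The same argument works for a single $b$, if (\ref{eq:flat}) holds for that $b$ and $x$.

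{\em Step 4. Condition (\ref{eq:flat}) is generic.}
Let $q=4p+1$. Fix $j\in S$ and all the coefficients except $\theta_j=(\theta_{j1},\ldots,\theta_{jq})$. Put $Q(z)=\sum_k\theta_{jk}z^k$. For $g_\theta$ we have
$$
M_j(y;\xi)=\bar M(y;\xi)+Q(z_y),\qquad z_y=x_j+b_j(l_j+a_jy-x_j),
$$
where $\bar M$ is Lipschitz and does not involve $\theta_j$. If $b_ja_j>0$ and $M_j$ is constant, then
$$
Q(z_{i/q})-Q(z_0)=\bar M(0;\xi)-\bar M(i/q;\xi),\qquad i=1,\ldots,q .
$$
The points $z_0,z_{1/q},\ldots,z_1$ are distinct. A polynomial of degree at most $q$ with no constant term that takes one value at $q+1$ points is zero. So this linear system for $\theta_j$ is invertible, and its matrix is smooth in $\xi$. Thus $\theta_j=\Psi(\xi)$ for a locally Lipschitz map $\Psi$ from a subset of $\mathbb{R}^{4p}$ into $\mathbb{R}^{4p+1}$. The image of such a map is a null set.

The set of $\theta$ for which (\ref{eq:flat}) fails in direction $j$ is a countable union of closed sets, one for each constraint $b_ja_j\ge1/k$. So it is measurable, and it is null by Fubini's theorem. Take the union over $j\in S$.

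Finally, for fixed $x$ the equation $\partial_jg_\theta(x)=0$ defines a hyperplane in $\theta$. By Fubini's theorem again, for almost every $\theta$ almost every $x$ is regular. $\Box$

\bigskip

{\sc Proof of Proposition \ref{prop:lower}.}
Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one near the origin and zero outside $[-1,1]^p$. With $r=r_n$, put
$$
\mu_1(u)=\mu_0(u)+\epsilon r^\beta\chi\bigl(b\circ(u-x)/r\bigr).
$$
The added term has $j$th derivative at most $C\epsilon r^{\beta-1}b_j\le C\epsilon b_j$ in absolute value. It differs from the constant $\epsilon r^\beta$ by at most $C\epsilon\,\delta(u)^\beta$. This gives (B2), and the seminorm property gives (B3).

The added term is supported on a set of mass at most $CV(r)$. So the Kullback--Leibler divergence between the two laws of the data is at most $Cn\epsilon^2r^{2\beta}V(r)=C\epsilon^2$. By Pinsker's inequality, under $\mu_0$ the interval contains both $\mu_0(x)$ and $\mu_0(x)+\epsilon r^\beta$ with probability at least $1-2\alpha-C\epsilon$. For small $\epsilon$ this is at least $(1-2\alpha)/2$. $\Box$

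\end{document}
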